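# How Much Privacy Noise Can Be Removed by Communicating Less?

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated learning, clients add Gaussian noise to their gradient steps and occasionally average their models. It has been argued that averaging after every step is the best use of a fixed privacy budget. The argument compares upper bounds, so it leaves open whether some other communication pattern gives a less noisy model on the data at hand.

We determine exactly how large this advantage can be. For a linear model with a smooth convex loss $\phi$, the largest factor by which any schedule or lazy gossip protocol can reduce the variance of the final model is $\sup\phi''/\inf\phi''$. Averaging after every step is therefore optimal on every dataset if and only if the loss is quadratic. Even then, more communication does not always help: a single extra averaging round can multiply the variance after $T$ steps by nearly $T$. The main tool is a variance lower bound that holds in every direction, for all smooth convex losses and all these protocols.

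**Keywords:** Differential Privacy · Federated Learning · Communication Schedules

## 1 Introduction

In *Federated Learning* (FL) [1], $k$ clients train a common model without pooling their records. To protect the records from the server, each client can run DP-SGD [2], which adds Gaussian noise to every gradient step. The privacy budget and the number of steps $T$ determine the noise level. The clients must still decide when to communicate.

Bhaskar et al. [3] study this protocol under the name PFL. They split the $T$ steps into rounds of lengths $E_1,\dots,E_R$ and argue that $E_r=1$ keeps the private model closest to the non-private one. Their proof minimizes an upper bound on the distance after one round. It gives no lower bound for competing schedules, so a group of hospitals with fixed datasets cannot conclude that no other schedule would serve them better. We therefore ask:

> On given data, by what factor can another communication pattern reduce the noise in the final model, compared with averaging after every step?

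A natural approach is to show that each added averaging step reduces the noise. We show that this fails badly, even for least squares. Instead we bound the contributions of all $T$ steps together.

### Our Contributions

- We prove a lower bound on the variance in every direction. It holds for all smooth convex losses, irregular schedules and time-varying lazy gossip (Theorem 1).
- For every smooth convex loss $\phi$ of a linear model, the answer to the question is exactly $\sup\phi''/\inf\phi''$ (Theorem 2). This factor does not involve the dimension, the conditioning of the data, $k$ or $T$.
- For least squares, $E_r=1$ makes the distance to the non-private model stochastically smallest on every dataset (Corollary 1). We also treat clipping (Corollary 2) and mini-batches (Theorem 3).
- For every $c<1$, one extra averaging step can increase the variance by a factor $\Omega(T^c)$ (Theorem 4).
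- For least squares with $E_r=1$, adding a client with arbitrary data never increases the variance (Theorem 5).

## 2 Related Work

**Table 1: Comparison of related work**

| Reference | Communication patterns | Type of statement |
|---|---|---|
| [3], [4] | Local steps with privacy noise | Minimizer of an upper bound |
| [5], [6] | Constant round length | Worst-case rates |
| [7] | Time-varying gossip | Worst-case rates |
| [8] | Constant round length | Small-step expansion at stationarity |
| [9] | One-shot averaging against pooling | Per dataset, exact least-squares solutions |
| **This paper** | All schedules and lazy gossip | Per dataset, every $T$, exact factor |

**Local steps in FL.** Hou et al. [4] choose the number of local steps of a private method by optimizing a convergence bound. Without privacy, worst-case rates are known for local SGD [5, 6] and for changing topologies [7]. Woodworth et al. [5] show that, for a common quadratic objective, the averaged iterate evolves like a single run with reduced noise. This does not extend to clients with different Hessians. Mangold et al. [8] expand the stationary bias and variance for small step sizes. The deterministic bias caused by local steps is studied in [10], and its worst case is determined in [11]. Our results concern the complementary part of the error, the variance.

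**Comparisons on a fixed dataset.** The closest result we know is due to Dobriban and Sheng [9]: an average of local least-squares estimators is never more efficient than the pooled estimator. It compares two exact solutions under label noise. We compare finite noisy runs under arbitrary schedules, which involves long products of non-commuting matrices, and we allow non-quadratic losses. Our key lemma is a dissipation argument in the style of the quadratic-constraint analyses of Lessard, Recht and Packard [12].

## 3 Preliminaries

### 3.1 Federated Learning

Client $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and $F=\frac1k\sum_i f_i$. A bar denotes an average over clients. In a *linear model*, client $i$ holds an arbitrary dataset $D_i$ of $n$ records $(x,y)\in\mathbb R^d\times\mathbb R$, and
$$f_i(\theta)=\frac1n\sum_{(x,y)\in D_i}\phi(\langle x,\theta\rangle-y),\qquad S_i=\frac1n\sum_{(x,y)\in D_i}xx^\top .$$

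**Assumption 1 (linear models).** The function $\phi$ is convex and twice continuously differentiable, with $m=\inf\phi''$ and $0<M=\sup\phi''<\infty$. The step size $\eta>0$ satisfies $\eta MS_i\preceq I$ for all $i$.

We write $\kappa=M/m\in[1,\infty]$. *Least squares* is the case $\phi(u)=u^2/2$.

### 3.2 Differential Privacy

A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in O]+\delta$ for all events $O$ and all inputs $D,D'$ that differ in one record. DP-SGD clips each record's gradient to norm $C$ and adds $\mathcal N(0,\sigma^2C^2I)$ to the sum. With full batches, each step thus adds noise of standard deviation $s=\eta\sigma C/n$ to each parameter.

### 3.3 Two Elementary Tools

If $\xi$ is a standard Gaussian vector and $Y$ is a Lipschitz function, then
$$\|\mathbb E\nabla Y(\xi)\|^2\le \operatorname{Var}Y(\xi)\le \mathbb E\|\nabla Y(\xi)\|^2. \tag{1}$$
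The left side is Bessel's inequality combined with $\mathbb E[Y\xi]=\mathbb E\nabla Y$; see [13]. The right side is the Gaussian Poincaré inequality [14].

For $h\in[0,1]$, let
$$G_T(h)=\sum_{t=0}^{T-1}(1-h)^{2t}.$$
This function is nonincreasing, while $hG_T(h)=(1-(1-h)^{2T})/(2-h)$ is nondecreasing. Hence
$$G_T(h/c)\le c\,G_T(h)\qquad\text{for } c\ge1. \tag{2}$$

## 4 Analysis of Privacy Noise in Federated Learning

### 4.1 Private Federated Learning with General Communication

All clients start at a fixed point $\theta^0$. For $t=1,\dots,T$ they compute
$$z_i^t=\theta_i^{t-1}-\eta\nabla f_i(\theta_i^{t-1})+s\,\xi_i^t, \tag{3}$$
where the $\xi_i^t$ are independent standard Gaussian vectors. For $t<T$ they then set $\theta_i^t=\sum_jW_t(i,j)z_j^t$. The output is $\hat\theta=\frac1k\sum_iz_i^T$.

**Definition 1.** A *protocol* is a fixed sequence $W=(W_1,\dots,W_{T-1})$ of symmetric $k\times k$ matrices with $W_t\mathbf 1=\mathbf 1$ and $0\preceq W_t\preceq I$. Its *variance* is
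$$V(W)=\mathbb E\|\hat\theta-\mathbb E\hat\theta\|^2 .$$

A *schedule* $(E_1,\dots,E_R)$ uses $W_t=\mathbf 1\mathbf 1^\top/k$ at the end of each round and $W_t=I$ otherwise. We write $\mathrm{sync}$ for $(1,\dots,1)$ and call $(T)$ the *one-shot* schedule. Protocols also include averaging within changing groups of clients, and lazy gossip on changing graphs.

Let $\hat\theta_0$ be the output of the same protocol without noise. For least squares $\hat\theta_0=\mathbb E\hat\theta$, so $V$ is the mean square of the distance considered in [3]. For other losses, $V$ is a lower bound on that mean square.

**Threat Model.** The adversary may see every $z_i^t$. The same noise level is therefore used for all protocols, as in [3].

### 4.2 Privacy Analysis

**Claim 1.** With clipping, the collection of all $z_i^t$ is $(\nu+2\sqrt{\nu\ln(1/\delta)},\delta)$-DP under every protocol, where $\nu=2T/\sigma^2$.

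*Proof.* Given the earlier steps, step $t$ is a Gaussian mechanism with sensitivity $2\eta C/n$ and noise $s$. It is therefore $(2/\sigma^2)$-zero-concentrated DP. These parameters add under adaptive composition, and a total of $\nu$ implies the stated guarantee [15]. ∎

We first analyze (3) without clipping, and restore clipping in Corollary 2.

### 4.3 Effect of the Communication Pattern on Performance

**Motivation: a floor on the noise.** If the losses are quadratic with Hessians $H_i$, the output of $\mathrm{sync}$ has covariance $\frac{s^2}{k}G_T(\eta\bar H)$. Our first result shows that the same function $G_T$ bounds every protocol from below, even when the $H_i$ are only upper bounds on the curvature.

**Theorem 1.** Suppose that $f_i$ and $\frac12\theta^\top H_i\theta-f_i$ are convex, where $0\preceq\eta H_i\preceq I$. Then for every protocol and every unit vector $v$,
$$\operatorname{Var}\langle v,\hat\theta\rangle\ \ge\ \frac{s^2}{k}\,G_T\big(\eta\,v^\top\bar Hv\big).$$

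The full proof is in Appendix A. It follows the derivative of $\langle v,\hat\theta\rangle$ backwards through the run. We split this derivative into its component along the consensus direction $(v,\dots,v)$ and a remainder. Any extra damping of the first component must be paid for by the remainder, and mixing cannot refund this cost.

We now state the main result.

**Theorem 2.** Fix $\phi$ as in Assumption 1. Then
$$\sup\frac{V(\mathrm{sync})}{V(W)}=\frac{\sup\phi''}{\inf\phi''},$$
where the supremum is over all $d,k,T,\theta^0$, $s>0$, datasets, admissible step sizes and protocols $W$. If $\kappa>1$, the supremum is approached with $d=1$, $k=2$ and the one-shot schedule.

*Proof.* **Upper bound.** Assume $m>0$, and let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $\bar S$. Apply Theorem 1 with $H_i=MS_i$ to an eigenbasis of $\bar S$. This gives
$$V(W)\ge\frac{s^2}{k}\sum_jG_T(\eta M\mu_j). \tag{4}$$

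Under $\mathrm{sync}$, the model performs gradient descent on $F$ with noise of standard deviation $s/\sqrt k$. Consider the standardized noise added $t$ steps before the last one. The Jacobian of $\hat\theta$ with respect to it is $s/\sqrt k$ times a product $A_1\cdots A_t$, where $0\preceq A_l\preceq I-\eta m\bar S$.

For $t\ge1$, Hölder's inequality for Schatten norms and Weyl's monotonicity theorem [16] give
$$\|A_1\cdots A_t\|_F^2\le\prod_{l=1}^t\big(\operatorname{tr}A_l^{2t}\big)^{1/t}\le\operatorname{tr}(I-\eta m\bar S)^{2t}.$$
Applying (1) to each coordinate yields
$$V(\mathrm{sync})\le\frac{s^2}{k}\sum_jG_T(\eta m\mu_j). \tag{5}$$
By (2) and (4), this is at most $\kappa V(W)$.

**Lower bound.** If $\kappa=1$, take $W=\mathrm{sync}$. Otherwise choose $u_-,u_+$ with $0<a=\phi''(u_-)<b=\phi''(u_+)$. By continuity, $b/a$ can be taken arbitrarily close to $\kappa$, or arbitrarily large if $\kappa=\infty$. Choose $u_0$ with $\phi'(u_0)\ne0$, and put $c=-\phi'(u_+)/\phi'(u_0)$.

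Client 1 holds the record $(1,-u_-)$ and $n-1$ copies of $(c/(n-1),-u_0)$. Client 2 holds the same records with the features negated, so $f_2(\theta)=f_1(-\theta)$. Let $\theta^0=0$ and $\eta=n\tau$ with $0<\tau<1/M$. This step size is admissible for large $n$.

Without noise, the clients are at $\zeta_t$ and $-\zeta_t$ after $t$ steps. Under $\mathrm{sync}$, $\zeta_t=0$. Under one-shot averaging, $\zeta_t$ is gradient descent on $f_1$. In both cases $\hat\theta$ is a Lipschitz function of $s\xi$ that is differentiable at zero. Dominated convergence therefore gives $2V/s^2\to q_T$ as $s\to0$, where
$$q_1=1,\qquad q_{t+1}=1+\big(1-\eta f_1''(\zeta_t)\big)^2q_t .$$

As $n\to\infty$, the functions $nf_1'$ and $nf_1''$ converge locally uniformly to the first two derivatives of
$$g(\theta)=\phi(\theta+u_-)-\phi'(u_+)\theta .$$
We have $g''(0)=a$. The unique minimizer of $g$ is $u_+-u_-$, where $g''=b$, and gradient descent with step $\tau$ converges to it.

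Now let $s\to0$, then $n\to\infty$, then $T\to\infty$. The ratio of the two variances tends to
$$\frac{1-(1-\tau b)^2}{1-(1-\tau a)^2}.$$
This tends to $b/a$ as $\tau\to0$. ∎

In this construction, symmetry gives $\mathbb E\hat\theta=\hat\theta_0=0$, which also minimizes $F$. So for every non-quadratic $\phi$, one-shot averaging can strictly beat $E_r=1$ in mean squared distance to the non-private model. For least squares, the opposite holds in a strong form.

**Corollary 1.** For least squares, on every dataset, $\mathrm{sync}$ maximizes $\mathbb P(\|\hat\theta-\hat\theta_0\|<l)$ over all protocols, for every $l>0$. It also minimizes $\mathbb EF(\hat\theta)-F(\hat\theta_0)$.

*Proof.* The vector $\hat\theta-\hat\theta_0$ is a centered Gaussian. Call its covariance $\Sigma$. On the span of the first $j$ eigenvectors of $\bar S$, Theorem 1 gives $v^\top\Sigma v\ge\frac{s^2}kG_T(\eta\mu_j)$ for unit $v$.

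By the Courant–Fischer theorem, the $j$th largest eigenvalue of $\Sigma$ is at least this value, which is its value under $\mathrm{sync}$. The squared distance is a sum of independent $\chi_1^2$ variables weighted by these eigenvalues. This proves the first statement.

The second quantity equals $\frac12\operatorname{tr}(\bar S\Sigma)$. Apply Theorem 1 to each eigenvector of $\bar S$. ∎

**Corollary 2 (clipping).** Suppose that each record's gradient is clipped to norm $C$. Let $p$ be the probability that some such gradient reaches norm $C$ during the $\mathrm{sync}$ run. If $m>0$, every protocol satisfies
$$V(\mathrm{sync})\le\kappa V(W)+p\,dTs^2/k .$$
For any $m\ge 0$ and any privacy budget with $\epsilon>0$ and $0<\delta<1$, every factor below $\kappa$ is exceeded on some instance.

*Proof.* Clipping truncates $\phi'$ to $[-C/\|x\|,C/\|x\|]$. The truncated function is still nondecreasing and $M$-Lipschitz. Hence (4) holds however often $W$ clips.

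In the proof of (5), the Jacobians are unchanged on the open event that all gradients stay below $C$. Elsewhere, each of the $T$ Jacobians has squared Frobenius norm at most $ds^2/k$ almost surely. This proves the inequality.

In the lower-bound construction, choose $C$ above all gradient norms on the two noiseless runs, and choose $\sigma$ by Claim 1. Replicating the records leaves each $f_i$ unchanged and sends $s=\eta\sigma C/n$ to zero. The limits $q_T$ are unaffected. ∎

For mini-batches, we follow [3] and compare private and noiseless runs that use the same batches.

**Theorem 3.** Consider least squares with $\eta\|x\|^2\le1$ for all records. At each step, let each client independently draw $L$ records uniformly with replacement and use their average gradient in (3). Then every protocol satisfies
$$\mathbb E_W\|\hat\theta-\hat\theta_0\|^2\ \ge\ \Big(1-\frac1{kL}\Big)\,\mathbb E_{\mathrm{sync}}\|\hat\theta-\hat\theta_0\|^2 .$$

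The proof is in Appendix B.

### 4.4 Effect of One Additional Round

For least squares, (1) and Theorem 1 place $V$ between $ds^2/k$ and $Tds^2/k$. Averaging at every step is optimal, yet a single extra averaging step can move $V$ upwards across almost this whole range.

**Theorem 4.** For every $c<1$ there is a least-squares instance with $k=3$ and $d=2$ with the following property. For all large $T$, there are schedules $W$ and $W'$, where $W'$ adds one averaging step to $W$, such that
$$V(W)=O(s^2)\qquad\text{and}\qquad V(W')=\Omega(s^2T^c).$$

*Proof.* Take $\eta=1$, $0<\gamma\le1/20$ and $q\in[0,1]$. Choose data with
$$S_1=\begin{pmatrix}\gamma&\gamma\\ \gamma&\frac12\end{pmatrix},\quad S_2=\begin{pmatrix}\gamma&-\gamma(1+q)\\-\gamma(1+q)&\frac14\end{pmatrix},\quad S_3=\gamma\begin{pmatrix}1&q\\q&q^2\end{pmatrix}.$$
All three traces are below 1. The first two matrices are positive definite. The third is positive semidefinite, with kernel spanned by $u=(q,-1)^\top/\sqrt{1+q^2}$.

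Put $B_p=\frac13\sum_i(I-S_i)^p$. A round of length $p$ transforms the covariance of the global model by
$$\Sigma\mapsto B_p\Sigma B_p+\frac{s^2}3\sum_{j<p}B_{2j}.$$
We have $B_1=\operatorname{diag}(1-\gamma,\ \frac34-\frac{\gamma q^2}3)$, and
$$\sqrt{1+q^2}\,(B_2u)_1=q\,(B_2)_{11}-\frac\gamma3\Big(\frac{1-q}4+\gamma q^3\Big),\qquad (B_2)_{11}\ge(1-\gamma)^2 .$$
The first expression is negative at $q=0$ and positive at $q=1$. Fix $q\in(0,1)$ where it vanishes. Then $(B_2u)_1=0$, although $u_1\neq0$.

Let $a=\lceil\ln T/(2\ln\frac43)\rceil$ and $N=T-a-2$. Let $W=(N,2,1,\dots,1)$, ending in $a$ ones. Let $W'$ split the round of length 2 into two rounds.

After the first round, the covariance is $\frac{s^2N}9uu^\top$ plus a positive semidefinite matrix of norm $O(s^2)$. Noise added after that round contributes $O(s^2)$ in total, since $\|B_1\|<1$. Hence
$$V(W)=\frac{s^2N}9\|B_1^aB_2u\|^2+O(s^2)\le\frac{s^2T}{9}\Big(\frac34\Big)^{2a}+O(s^2)=O(s^2),$$
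whereas
$$V(W')\ge\frac{s^2N}9(1-\gamma)^{2a+4}u_1^2=\Omega\big(s^2\,T^{\,1+\ln(1-\gamma)/\ln(4/3)}\big).$$
The exponent exceeds $c$ when $\gamma$ is small. ∎

With zero labels and $\theta^0=0$, the expected excess loss in this example is within constant factors of $V$. The extra round therefore increases the loss by a factor $\Omega(T^c)$ as well.

### 4.5 Effect of the Number of Clients

**Theorem 5.** Suppose that Assumption 1 holds for $k'$ clients, with $m>0$. Let $W$ be any protocol run by any $k\le k'$ of them, with the same $\eta$, $s$ and $T$. Then
$$V_{k'}(\mathrm{sync})\le\kappa\,V_k(W).$$
In particular, for least squares under $\mathrm{sync}$, adding a client never increases the variance.

*Proof.* Let $\mu_j$ and $\mu_j'$ be the ordered eigenvalues of $\bar S$ for the smaller and the larger group. Since each $S_i\succeq0$, we have $\mu_j'\ge(k/k')\mu_j$. By (5), (2) and (4),
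$$V_{k'}(\mathrm{sync})\le\frac{s^2}{k'}\sum_jG_T\Big(\frac{k}{\kappa k'}\,\eta M\mu_j\Big)\le\kappa\frac{s^2}k\sum_jG_T(\eta M\mu_j)\le\kappa V_k(W).\qquad ∎$$

## 5 Observations

Three short least-squares calculations show the role of the hypotheses.

- **Laziness is necessary.** Take $d=1$, $k=2$, $\eta S_1=0$ and $\eta S_2=\frac12$. Suppose the clients swap models after every step, so that $W_t$ has eigenvalue $-1$. As $T\to\infty$, $2V/s^2$ tends to $(1+\frac58)/(1-\frac14)=\frac{13}6$. Under $\mathrm{sync}$ it tends to the larger value $\frac{16}7$.
- **Theorem 4 needs non-commuting Hessians.** If the $S_i$ commute, each common eigendirection is a scalar problem. The $B_p$ are then moments of a nonnegative variable, so $B_pB_r\le B_{p+r}$ and $B_r^2B_{2j}\le B_{2r+2j}$. Splitting a round therefore never increases the variance.
- **Theorem 5 fails for one-shot averaging.** With $k$ clients having $\eta S_i=I$, the one-shot variance is $ds^2/k$. Adding a client with $S_{k+1}=0$ changes it to $ds^2(k+T)/(k+1)^2$, which is unbounded in $T$.

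## 6 Conclusion

For a linear model, the most that a communication pattern can gain against privacy noise is exactly the curvature ratio of the loss. The gain is nil for least squares and unbounded for losses such as $\log\cosh u$ and $\ln(1+e^u)$. The recommendation $E_r=1$ of [3] thus holds on every dataset precisely for quadratic losses, although the variance is far from monotone in the amount of communication.

For non-quadratic losses, our upper bound controls the variance and not the shift of the mean caused by noise. We also do not treat non-convex models, or privacy accounting that takes credit for hidden local iterates.

## Appendix A: Proof of Theorem 1

We first prove a deterministic lemma. In this appendix, $x_j$ and $y_j$ are vectors unrelated to the records.

**Lemma 1.** Let $0\prec K\preceq I$, let $e$ be a unit vector, and put $h=e^\top Ke$. Let $Q_0,\dots,Q_{N-1}$ be symmetric, with $0\preceq Q_j\preceq I$ and $Q_je=e$. Suppose that
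$$x_0=e,\qquad x_{j+1}=Q_j(x_j-w_j), \tag{6}$$
and that the numbers $c_j=\langle x_j,w_j\rangle-w_j^\top K^{-1}w_j$ satisfy
$$\sum_{j<t}c_j\ge0\qquad\text{for all }t\le N. \tag{7}$$
Then $\sum_{j=0}^N\|x_j\|^2\ge G_{N+1}(h)$.

*Proof.* Put $\lambda=1-h$ and decompose
$$Ke=he+b,\qquad x_j=\alpha_je+y_j,\qquad r_j:=w_j-\alpha_jKe=-\beta_je+p_j,$$
with $b,y_j,p_j$ orthogonal to $e$. Since $K^2\preceq K$, we have $\|b\|^2\le h-h^2\le\lambda$. The recursion (6) becomes
$$\alpha_{j+1}=\lambda\alpha_j+\beta_j,\qquad y_{j+1}=Q_j(y_j-p_j-\alpha_jb),$$
with $\alpha_0=1$ and $y_0=0$. Define
$$U_j=\|y_j\|^2+2\alpha_j\langle b,y_j\rangle,\qquad P_j=\beta_j^2/h+\|y_j-p_j\|^2 .$$

**Step 1: the gradient step.** Substituting $w_j=\alpha_jKe+r_j$ gives
$$c_j=\alpha_j\beta_j+\langle y_j,\alpha_jb+p_j\rangle-r_j^\top K^{-1}r_j .$$
Since $K\preceq I$, we have $r_j^\top K^{-1}r_j\ge\|p_j\|^2$. By Cauchy–Schwarz, we also have $r_j^\top K^{-1}r_j\ge\beta_j^2/h$. Using each bound once yields
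$$2\alpha_j\beta_j\ge2c_j+P_j-U_j. \tag{8}$$

**Step 2: the mixing step.** Write $y=y_{j+1}$ and $g=y_j-p_j-y$. Then
$$g-\alpha_jb=(I-Q_j)(y_j-p_j-\alpha_jb).$$
Since $Q_j(I-Q_j)\succeq0$, this implies $\alpha_j\langle b,y\rangle\le\langle g,y\rangle$. Moreover,
$$2\beta_j\langle b,y\rangle\le\beta_j^2/h+h\lambda\|y\|^2 .$$
Insert $\alpha_{j+1}=\lambda\alpha_j+\beta_j$ into $U_{j+1}$ and apply these two bounds:
$$\begin{aligned}U_{j+1}-P_j&\le\|y\|^2+2\lambda\langle g,y\rangle+h\lambda\|y\|^2-\|y+g\|^2\\&=h\|y\|^2-\|g+hy\|^2\ \le\ h\|y_{j+1}\|^2 .\end{aligned} \tag{9}$$

**Step 3: summation.** Fix $1\le t\le N$ and sum (8) over $j<t$. Using (7), (9), $U_0=0$ and $P_{t-1}\ge0$, we obtain
$$\sum_{j<t}2\alpha_j\beta_j\ge-h\sum_{j<t}\|y_j\|^2 .$$
Let $X_t=\sum_{j=0}^t\|x_j\|^2$. Since $\alpha_{j+1}^2\ge\lambda^2\alpha_j^2+2\lambda\alpha_j\beta_j$ and $1-\lambda h\ge\lambda^2$,
$$X_t\ge1+\lambda^2\sum_{j<t}\alpha_j^2+(1-\lambda h)\sum_{j<t}\|y_j\|^2\ge1+\lambda^2X_{t-1}.$$
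The lemma follows by induction from $X_0=1$. ∎

**Proof of Theorem 1.** The hypotheses imply that each $\nabla f_i$ is Lipschitz. Convolving $f_i$ with a narrow Gaussian preserves the hypotheses, and it changes $\nabla f_i$, and hence $\hat\theta$, by a uniformly small amount. We may therefore assume that the $f_i$ are smooth.

Stack the clients' vectors in $\mathbb R^{kd}$. Put
$$e=(v,\dots,v)/\sqrt k,\qquad Y=\langle e,z^T\rangle=\sqrt k\,\langle v,\hat\theta\rangle .$$
For $0\le j\le T-2$, let
$$Q_j=W_{T-1-j}\otimes I_d,\qquad K_j=\eta\operatorname{diag}\big(\nabla^2f_i(\theta_i^{T-1-j})\big)_{i\le k}.$$
By the chain rule, the gradient of $Y$ with respect to $\xi^{T-j}$ is $sx_j$, where the random vectors $x_j$ satisfy (6) with $w_j=K_jx_j$. By (1),
$$\operatorname{Var}Y\ge s^2\sum_{j=0}^{T-1}\|\mathbb Ex_j\|^2. \tag{10}$$

Fix $0<\rho<1$ and let $K=(1-\rho)\,\eta\operatorname{diag}(H_1,\dots,H_k)+\rho I$. Then $0\preceq K_j\preceq K\preceq I$ and $K\succ0$. The matrix $K^{-1/2}K_jK^{-1/2}$ has spectrum in $[0,1]$, so it dominates its square. This gives $K_jK^{-1}K_j\preceq K_j$. Hence $c_j\ge0$ for every realization of the noise.

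It remains to pass to expectations. Every solution of (6) satisfies the telescoping identity
$$2\sum_{j<t}c_j=1-\|x_t\|^2-\sum_{j<t}\Big[w_j^\top(2K^{-1}-I)w_j+(x_j-w_j)^\top(I-Q_j^2)(x_j-w_j)\Big].$$
The right side is a concave function of the vectors $x_j,w_j$. The $Q_j$ are deterministic, so the means $\mathbb Ex_j$ and $\mathbb Ew_j$ also solve (6). By Jensen's inequality, they satisfy (7).

Lemma 1 and (10) now give $\operatorname{Var}Y\ge s^2G_T(e^\top Ke)$. As $\rho\to0$, we have $e^\top Ke\to\eta\,v^\top\bar Hv$. Dividing by $k$ completes the proof. ∎

## Appendix B: Proof of Theorem 3

Put $\omega=1/(kL)$, $A=I-\eta\bar S$ and $\Gamma=\sum_{t<T}A^{2t}$. We may assume $\omega<1$.

**Lower bound for $W$.** The difference $\hat\theta-\hat\theta_0$ is linear in the noise. Its coefficients are products of independent matrices, one for each step. Averaging over the batches therefore gives the full-batch difference. By Jensen's inequality and Theorem 1,
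$$\mathbb E_W\|\hat\theta-\hat\theta_0\|^2\ge\frac{s^2}k\operatorname{tr}\Gamma .$$

**Upper bound for $\mathrm{sync}$.** Let $x$ be a uniformly random feature vector from the pooled data. For symmetric $X$, define
$$\mathcal M X=\omega\eta^2\,\mathbb E\big[(x^\top Xx)\,xx^\top\big].$$
This map preserves the semidefinite order. With $\langle X,X'\rangle=\operatorname{tr}(XX')$, the bilinear form $\langle X,\mathcal MX'\rangle$ is symmetric and positive semidefinite.

One synchronized step multiplies the difference by $A-Z$ and adds noise. Here $Z$ is $\eta$ times the centered average of $kL$ independent matrices $xx^\top$. Thus $\mathbb E[ZXZ]\preceq\mathcal MX$ for $X\succeq0$. The final second-moment matrix is therefore at most $\frac{s^2}k\Sigma_T$, where
$$\Sigma_0=0,\qquad\Sigma_{t+1}=A\Sigma_tA+\mathcal M\Sigma_t+I .$$
This sequence is nondecreasing. Write $\Sigma=\Sigma_T$. Unrolling the recursion gives
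$$\operatorname{tr}\Sigma=\operatorname{tr}\Gamma+\sum_{t<T}\langle A^{2(T-1-t)},\mathcal M\Sigma_t\rangle\le\operatorname{tr}\Gamma+\langle\Gamma,\mathcal M\Sigma\rangle. \tag{11}$$

For symmetric $X$, we have $(x^\top Xx)^2\le\|x\|^2\,x^\top X^2x$. Since $\eta\|x\|^2\le1$,
$$\langle X,\mathcal MX\rangle\le\omega\operatorname{tr}\big((I-A)X^2\big)\le\omega\langle X,X-AXA\rangle. \tag{12}$$
The last step holds in an eigenbasis of $A$, because $1-a_i\le1-a_ia_j$ for eigenvalues $a_i,a_j\in[0,1]$.

Now $\Gamma-A\Gamma A\preceq I$. Also, $\Sigma_T\preceq\Sigma_{T+1}$ gives $\Sigma-A\Sigma A\preceq I+\mathcal M\Sigma$. Applying (12) to $\Gamma$ and to $\Sigma$ yields
$$\langle\Gamma,\mathcal M\Gamma\rangle\le\omega\operatorname{tr}\Gamma,\qquad\langle\Sigma,\mathcal M\Sigma\rangle\le\frac{\omega}{1-\omega}\operatorname{tr}\Sigma .$$

By (11) and Cauchy–Schwarz, the ratio $r=\operatorname{tr}\Sigma/\operatorname{tr}\Gamma$ satisfies
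$$\frac{r-1}{\sqrt r}\le\frac{\omega}{\sqrt{1-\omega}} .$$
The left side increases with $r$, and equality holds at $r=1/(1-\omega)$. Hence $(1-\omega)\operatorname{tr}\Sigma\le\operatorname{tr}\Gamma$. Together with the lower bound for $W$, this proves the theorem. ∎
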